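# A penalty method with rank overhead κ, and matching hardness, for strongly convex semidefinite-box constrained low-rank problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a smooth, strongly convex function with condition number $\kappa$ over the matrices $0\preceq X\preceq I$ of rank at most $r$. We determine how much rank an efficient method needs in order to match the global optimal value. First, we show that one convex penalty problem and a rank reduction step give a matrix of rank at most $\lceil\kappa r\rceil$ that is no worse than the best matrix of rank $r$. Any $m$ linear constraints can be kept exactly with at most $\sqrt{2m}$ further units of rank. Next, we give a linearly convergent proximal gradient method whose rank factor is arbitrarily close to $\kappa$ and which needs the conditioning assumption only up to a certain larger rank. Finally, we prove that the factor $\kappa$ is optimal, already for quadratic objectives. For every fixed rational $\kappa>1$, any smaller constant factor is NP-hard to achieve when $r$ is part of the input. Under the Exponential Time Hypothesis, rank $\lceil\kappa r\rceil-1$ cannot be achieved in polynomial time for any fixed $r$. The NP-hardness result also holds for sparse least squares, where it proves a conjecture of Axiotis and Sviridenko assuming only $\mathrm P\ne\mathrm{NP}$.

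**Keywords:** rank constrained optimization, penalty method, condition number, proximal gradient, hardness of approximation.

## 1 Introduction

Our subject is the problem

$$\min\ f(X)\quad\text{s.t.}\quad 0\preceq X\preceq I,\quad \mathcal A(X)\in\mathcal D,\quad \operatorname{rank}(X)\le r. \tag{1.1}$$

Here $X$ is a symmetric $n\times n$ matrix, $\mathcal A$ is a linear map into $\mathbb R^m$, $\mathcal D$ is closed and convex, and $r\ge1$. We assume that (1.1) is feasible and denote its optimal value by $f_r^*$. The function $f$ is differentiable, and for known constants $0<\alpha\le L$,

$$\frac\alpha2\|Y-X\|_F^2\le f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\le\frac L2\|Y-X\|_F^2. \tag{1.2}$$

Unless stated otherwise, (1.2) is assumed for all $X,Y$ that satisfy the first two constraints in (1.1). We call $\kappa=L/\alpha$ the condition number.

Liu, Lu, Chen and Dai [16] studied the case $m=0$ for general smooth $f$. They showed that $\sum_{i>r}\lambda_i^p(X)$, $0<p\le1$, is an exact penalty for the rank constraint, and they gave a method for computing approximate stationary points. Exactness concerns global minimizers, so it does not tell us how good the computed point is. Their applications also contain linear equations, which their theory does not cover. We ask which global guarantee an efficient method can give. In particular, how large must $k$ be before a feasible matrix of rank $k$ with value at most $f_r^*+\epsilon$ can be found in polynomial time?

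Without side constraints this question has been studied extensively, usually with (1.2) restricted to low-rank matrices. Iterative hard thresholding succeeds with $k=O(\kappa^2r)$ [11], and a regularized variant with $k=O(r(\kappa+\log(1/\epsilon)))$ [4]. The best bound we know is $k>(2\kappa-1)r$, due to Liu and Barber [15], who also show that it is optimal within their class of thresholding algorithms. For smaller $k$ and $m=0$, one asks for a matrix $Z$ with *ratio* $\gamma$, that is,

$$f(0)-f(Z)\ge\gamma\,(f(0)-f_r^*)-\epsilon. \tag{1.3}$$

In the unconstrained setting, greedy methods give $\gamma=1-e^{-k/(\kappa r)}$ [12].

Less is known about lower bounds for arbitrary algorithms. Axiotis and Sviridenko [3] conjectured that, for sparse least squares, no polynomial-time algorithm has overhead $O(\kappa^{1-c})$ with $c>0$. Lin, Mirrokni and Woodruff [14] derived this from a form of the Small-Set Expansion Hypothesis.

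Our method uses the function

$$\Theta_k(X):=\sup_{t\ge0}\Big\{\sum_{i=1}^n\psi_t(\lambda_i(X))-kt^2\Big\},\qquad \psi_t(x):=t^2-(t-x)_+^2, \tag{1.4}$$

which vanishes at $X\succeq0$ exactly when $\operatorname{rank}(X)\le k$. The penalty model is

$$\min\Big\{F_\mu(X):=f(X)+\frac\mu2\Theta_r(X)\ :\ 0\preceq X\preceq I,\ \mathcal A(X)\in\mathcal D,\ \operatorname{tr}X\le r\Big\}. \tag{1.5}$$

The function $\Theta_k$ is known. It is the quadratic envelope of the rank constraint [6, 8, 13], and $\Theta_k+\|\cdot\|_F^2$ is the squared $k$-support norm [2] of the eigenvalues. Such penalties give a convex problem for small $\mu$ and an exact reformulation for large $\mu$ [6]. We connect the two regimes: the penalty that is convex for rank $r$ dominates one that is exact for rank $\lceil\kappa r\rceil$. We obtain the following results.

- From a solution of the convex problem (1.5) with $\mu=\alpha$, we construct a matrix that satisfies the box and linear constraints, has rank at most $\lceil\kappa r\rceil+\sqrt{2m}$, and has value at most $f_r^*$. For $m=0$, rational quadratic $f$ and any $k\ge r$, the ratio $\min\{1,k/(\kappa r)\}$ is attained in polynomial time.

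- Let $0<\delta<1/5$, and assume (1.2) only up to rank $r+\lceil\kappa r/\delta\rceil+\sqrt{2m}$. A proximal gradient method with convex subproblems then reaches the value $f_r^*$ at a linear rate, with output rank at most $\lceil\kappa r/(1-5\delta)\rceil+\sqrt{2m}$. For $\kappa>1$ and small $\delta$ this factor is below $2\kappa-1$, although we need (1.2) at a higher rank than [15] does.

- The ratio $\min\{1,k/(\kappa r)\}$ is the best possible in polynomial time for every fixed rational $\kappa>1$. This holds under $\mathrm P\ne\mathrm{NP}$ when $k/r$ is fixed and $r$ is part of the input, and under the Exponential Time Hypothesis when $k$ and $r$ are both fixed. The first statement also covers sparse least squares, and gives the conjecture of [3] with the exact constant.

We do not claim that the additive term $\sqrt{2m}$ is optimal.

Section 2 fixes notation and collects properties of $\Theta_k$. Section 3 relates the penalty model to (1.1). Section 4 treats the proximal gradient method. Section 5 proves the lower bounds, with one lemma deferred to the Appendix.

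## 2 Notation and preliminaries

We write $\mathcal S^n$ for the symmetric matrices with the trace inner product, and $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ for the eigenvalues of $X$. The positive part of a number or a symmetric matrix is $(\cdot)_+$. Set

$$\mathcal F:=\{X\in\mathcal S^n:0\preceq X\preceq I,\ \mathcal A(X)\in\mathcal D\},\qquad \mathcal K:=\{X\in\mathcal F:\operatorname{tr}X\le r\},$$

$$\Omega_k:=\{X\in\mathcal F:\operatorname{rank}(X)\le k\},\qquad f_k^*:=\min_{\Omega_k}f.$$

The set $\mathcal K$ is compact and convex, and it contains $\Omega_r$. We also use

$$d_m:=\Big\lfloor\sqrt{2m+9/4}-3/2\Big\rfloor\le\sqrt{2m},$$

so that $d_0=d_1=0$. For $X\succeq0$ and $t>0$, let

$$\omega_k(X):=\Theta_k(X)+\|X\|_F^2,\qquad h_X(t):=\sum_i\min\{\lambda_i(X)/t,\,1\}.$$

**Lemma 2.1.** *Let $X\succeq0$ have eigenvalues $\lambda_i$, and let $k$ be a positive integer.*

*(i) The function $\omega_k$ is convex and continuous on the semidefinite cone. The function $\Theta_k$ is nonnegative and homogeneous of degree two, and $\Theta_k(X)=0$ if and only if $\operatorname{rank}(X)\le k$.*

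*(ii) If $\operatorname{rank}(X)>k$, the equation $h_X(t)=k$ has a unique root $t_k=t_k(X)>0$. The supremum in (1.4) is attained there, and $\Theta_k(X)=\sum_i\lambda_i(t_k-\lambda_i)_+$.*

*(iii) If $k\ge r$, then $k\,\Theta_k(X)\le r\,\Theta_r(X)$.*

*(iv) If $\operatorname{rank}(X)>k\ge r$, then $k(k-r)\,t_k^2\le r\,\Theta_r(X)$.*

*Proof.* Since $\psi_t(x)+x^2=2tx+(x-t)_+^2$, we have

$$\omega_k(X)=\sup_{t\ge0}\big\{2t\operatorname{tr}X+\|(X-tI)_+\|_F^2-kt^2\big\}. \tag{2.1}$$

The expression in braces is convex in $X$. Its derivative in $t$ is $2t(h_X(t)-k)$, which is negative for $t>\operatorname{tr}X/k$. This gives convexity and continuity. Homogeneity follows by scaling $t$, and nonnegativity by taking $t=0$. Finally, $\psi_t\le t^2$, $\psi_t(0)=0$, and $\psi_t(x)=t^2$ for $x\ge t$. These facts give the last claim of (i).

The function $h_X$ is continuous and nonincreasing, with limits $\operatorname{rank}(X)$ at $0$ and $0$ at infinity. It is strictly decreasing wherever it is below $\operatorname{rank}(X)$. Hence $t_k$ exists, is unique, and is the maximizer. The formula in (ii) follows from $kt_k=\sum_i\min\{\lambda_i,t_k\}$ and the identity $\psi_t(x)-t\min\{x,t\}=x(t-x)_+$.

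For (iii) we may assume $\operatorname{rank}(X)>k$. Then $t_k\le t_r$, so

$$kt_k=\sum_i\min\{\lambda_i,t_k\}\le\sum_i\min\{\lambda_i,t_r\}=rt_r.$$

Thus $k(t_k-\lambda_i)_+\le r(t_r-\lambda_i)_+$ for all $i$, and (ii) applies.

For (iv), let $s=kt_k/r\ge t_k$ and $y_i=\min\{\lambda_i,t_k\}$. Then $\psi_s(\lambda_i)\ge\psi_s(y_i)\ge(2s-t_k)y_i$. Therefore

$$\Theta_r(X)\ge(2s-t_k)kt_k-rs^2=k(k-r)t_k^2/r.\qquad\square$$

**Remark 2.1.** Let $\sigma=\sum_{i>r}\lambda_i$ be the penalty of [16] with $p=1$. Then

$$\lambda_r\sigma\le\Theta_r(X)\le2\lambda_r\sigma+\sigma^2.$$

For the lower bound take $t=\lambda_r$ in (1.4). For the upper bound, note that the expression in braces there is at most $2t\sigma-(t-\lambda_r)_+^2$. So $\Theta_r$ acts like that penalty with a parameter adapted to the spectrum of $X$.

## 3 Penalty reformulation

This section shows how to pass from any feasible point of (1.5) to a low-rank matrix at a cost bounded by the penalty. The threshold $t_k$ used below is the one from minimum-variance unbiased sparsification [19]. We replace sampling by Pataki's rank reduction [17], in the form given for the box in [18].

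**Lemma 3.1.** *Let $X\in\mathcal K$, $B\in\mathcal S^n$ and $k\ge r$. There is $Z\in\mathcal K$ such that*

$$\operatorname{rank}(Z)\le\min\{k+d_m,\operatorname{rank}(X)\},\qquad\langle B,Z-X\rangle\le0,\qquad\omega_s(Z)=\omega_s(X)\quad(1\le s\le k).$$

*In exact arithmetic, $Z$ is found by solving $O(n)$ linear systems and eigenvalue problems.*

*Proof.* If $\operatorname{rank}(X)\le k$, take $Z=X$. Otherwise let $\tau=t_k(X)$. Since $k\tau\le\operatorname{tr}X\le k$, we have $\tau\le1$. Write

$$X=X_1+\tau UWU^T,$$

where $X_1$ carries the $a$ eigenvalues that are at least $\tau$, and the columns of $U$ are orthonormal eigenvectors for the eigenvalues in $(0,\tau)$. Then $0\preceq W\preceq I$ and $\operatorname{tr}W=k-a$.

Let $q$ be the number of eigenvalues of $W$ in $(0,1)$. If $q(q+1)/2>m+1$, there is a symmetric $\Delta\ne0$, supported on the span of the corresponding eigenvectors, with $\operatorname{tr}\Delta=0$ and $\mathcal A(U\Delta U^T)=0$. Choose its sign so that $\langle B,U\Delta U^T\rangle\le0$, and move $W$ along $\Delta$ until a further eigenvalue reaches $0$ or $1$. Each move lowers $q$, so after at most $n$ moves $q\le d_m+1$.

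If now $q=0$, then $W$ has rank $k-a$. If $q>0$, then at most $k-a-1$ eigenvalues equal $1$. In both cases $\operatorname{rank}(W)\le k-a+d_m$. With this final $W$, the matrix $Z=X_1+\tau UWU^T$ belongs to $\mathcal K$ and has the first two properties.

By construction, $X$ and $Z$ have the same trace and the same eigenvalues above $\tau$, and $h_X(\tau)=h_Z(\tau)=k$. Consider (2.1) with index $s\le k$. For both matrices the expression in braces is nondecreasing on $[0,\tau]$, and the two expressions coincide for $t\ge\tau$. Hence $\omega_s(Z)=\omega_s(X)$. $\square$

We denote such a matrix $Z$ by $\mathcal R_k(X,B)$.

**Theorem 3.1.** *Assume (1.2) on $\mathcal F$, and let $k\ge r$.*

*(i) For every $X\in\mathcal K$, the matrix $Z=\mathcal R_k(X,\nabla f(X)-LX)$ lies in $\Omega_{k+d_m}$ and satisfies*

$$f(Z)\le f(X)+\frac L2\Theta_k(X)\le f(X)+\frac{Lr}{2k}\Theta_r(X). \tag{3.1}$$

*(ii) If $\mu\ge Lr/k$, then $f^*_{k+d_m}\le\min_{\mathcal K}F_\mu\le f_r^*$.*

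*(iii) Problem (1.5) is convex for $\mu=\alpha$. If $X\in\mathcal K$ solves it to accuracy $\epsilon\ge0$ and $k=\lceil\kappa r\rceil$, then the matrix in (i) satisfies*

$$Z\in\mathcal F,\qquad\operatorname{rank}(Z)\le\lceil\kappa r\rceil+d_m,\qquad f(Z)\le f_r^*+\epsilon.$$

*Proof.* The upper bound in (1.2) can be written as

$$f(Z)\le f(X)+\langle\nabla f(X)-LX,Z-X\rangle+\frac L2\big(\|Z\|_F^2-\|X\|_F^2\big).$$

By Lemma 3.1 the inner product is nonpositive, and $\|Z\|_F^2\le\omega_k(Z)=\omega_k(X)$. This proves the first inequality of (3.1). The second is Lemma 2.1(iii).

If $\mu\ge Lr/k$, then (3.1) gives $f(Z)\le F_\mu(X)$. Also $F_\mu=f$ on $\Omega_r\subseteq\mathcal K$. This proves (ii).

Finally, $F_\alpha=(f-\frac\alpha2\|\cdot\|_F^2)+\frac\alpha2\omega_r$ is convex on $\mathcal K$. For $k\ge\kappa r$ we have $\alpha\ge Lr/k$, so $f(Z)\le F_\alpha(X)\le f_r^*+\epsilon$. $\square$

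For $m\le1$, $k=r$ and $\mu\ge L$, part (ii) says that the penalty problem has optimal value exactly $f_r^*$. The next theorem covers all ranks between $r$ and $\kappa r$, in the bit model of computation.

**Theorem 3.2.** *Let $m=0$, and let $f$ be a quadratic with rational coefficients that satisfies (1.2) with given rational $\alpha,L$. Let $k\ge r$ and $\gamma=\min\{1,k/(\kappa r)\}$. Then a rational $Z\in\Omega_k$ satisfying (1.3) can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* Take $X\in\mathcal K$ with $F_\alpha(X)\le f_r^*+\epsilon$, and apply Theorem 3.1(i) to $\gamma X\in\mathcal K$. By convexity of $f$, homogeneity of $\Theta_r$ and the inequality $\gamma Lr/k\le\alpha$,

$$f(Z)\le f(\gamma X)+\frac{Lr}{2k}\gamma^2\Theta_r(X)\le(1-\gamma)f(0)+\gamma F_\alpha(X).$$

This implies (1.3).

It remains to check the bit complexity. The set $\mathcal K$ contains the ball of radius $1/(2n)$ about $I/(2n)$. On $\mathcal K$ the supremum defining $\omega_r$ may be restricted to $t\in[0,1]$. Hence $F_\alpha$ is Lipschitz with a constant of polynomial bit length, and can be evaluated to any precision. The ellipsoid method [7] finds an approximate minimizer.

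Jacobi's method with rational rotations then lets us take $X=Q\operatorname{Diag}(x)Q^T\in\mathcal K$, with $Q$ rational and orthogonal and $x$ rational, at an arbitrarily small loss. In Lemma 3.1, $\tau$ is now rational and $W$ is diagonal. Since $m=0$, we can replace $W$ in one step by the diagonal $0/1$ matrix that selects the $k-a$ smallest diagonal entries of $U^TBU$. $\square$

**Remark 3.1.** (i) The diagonal selection just described also applies to vectors and rectangular matrices with no side constraints, with absolute values or singular values in place of eigenvalues. The proof of Theorem 3.1 then gives sparsity or rank $\lceil\kappa r\rceil$ for those problems.

(ii) After scaling, the nearest low-rank correlation matrix problem of [16, Section 6.2] has the form (1.1) with $m=n$. If the weights $H_{ij}$ are positive, Theorem 3.1 applies with $\kappa=\max_{i\ne j}H_{ij}^2/\min_{i\ne j}H_{ij}^2$. Problems with missing entries need not satisfy (1.2).

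## 4 A proximal gradient method under restricted conditioning

In statistical applications, (1.2) often holds only between low-rank matrices, and (1.5) need not be convex. We then add a second penalty that keeps the iterates at low rank. Fix $\delta\in(0,1/5)$ and set

$$k=\Big\lceil\frac{\kappa r}{1-5\delta}\Big\rceil,\qquad K=r+\Big\lceil\frac{\kappa r}\delta\Big\rceil,\qquad\mu=(1-3\delta)\alpha,\qquad\nu=L-\mu,$$

$$\Phi:=f+\frac\mu2\Theta_r+\frac\nu2\Theta_K.$$

### 4.1 The algorithm

**Algorithm 1.** Proximal gradient method with rank reduction

**Initialization.** Choose $Y\in\mathcal K$. Set $X^0=\mathcal R_K(Y,0)$ and $j=0$.

**Step 1.** Set $B^j=\nabla f(X^j)-LX^j$ and record $Z^j=\mathcal R_k(X^j,B^j)$.

**Step 2.** Solve the convex subproblem

$$Y^j\in\operatorname*{Arg\,min}_{Y\in\mathcal K}\Big\{\langle B^j,Y\rangle+\frac\mu2\omega_r(Y)+\frac\nu2\omega_K(Y)\Big\}. \tag{4.1}$$

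**Step 3.** Set $X^{j+1}=\mathcal R_K(Y^j,B^j)$, increase $j$ by one, and return to Step 1.

**Remark 4.1.** (i) Up to a constant, the objective in (4.1) equals

$$f(X^j)+\langle\nabla f(X^j),Y-X^j\rangle+\frac L2\|Y-X^j\|_F^2+\frac\mu2\Theta_r(Y)+\frac\nu2\Theta_K(Y). \tag{4.2}$$

By Lemma 3.1, $X^{j+1}$ also minimizes (4.2) over $\mathcal K$, and it has rank at most $K+d_m$.

(ii) For $m=0$, the set $\mathcal K$ and both penalties depend only on eigenvalues. By the trace inequality, (4.1) then reduces to computing the $K$ smallest eigenpairs of $B^j$ and solving a convex problem in at most $K$ variables.

### 4.2 Convergence

The main estimate says that moving toward a matrix of rank $r$ raises $\Theta_K$ only slightly.

**Lemma 4.1.** *Let $X,X^*\succeq0$ with $\operatorname{rank}(X^*)\le r$, and let $\eta\in[0,1]$. Put $X_\eta=X+\eta(X^*-X)$, $D=\|X^*-X\|_F$ and $T=\Theta_r(X)$. Then*

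$$\Theta_r(X_\eta)\le(1-\eta)T+\eta D^2,\qquad\Theta_K(X_\eta)\le\Theta_K(X)+\frac{\eta r}{K-r}(T+2D^2).$$

*Proof.* The first inequality follows from convexity of $\omega_r$, the equality $\Theta_r(X^*)=0$, and

$$(1-\eta)\|X\|_F^2+\eta\|X^*\|_F^2-\|X_\eta\|_F^2=\eta(1-\eta)D^2.$$

For the second we may assume $\operatorname{rank}(X_\eta)>K$. Let $t=t_K(X_\eta)$. The function

$$Y\mapsto\sum_i\psi_t(\lambda_i(Y))=nt^2-\|(tI-Y)_+\|_F^2$$

is concave with gradient $2(tI-Y)_+$. Hence

$$\Theta_K(X_\eta)\le\Theta_K(X)+2\eta\langle(tI-X)_+,X^*-X\rangle.$$

We have $0\preceq(tI-X)_+\preceq tI$, and $X^*-X\preceq X^*$ has at most $r$ positive eigenvalues. So the inner product is at most $t\sqrt r\,D$. By Lemma 2.1(iv) and the first inequality,

$$2t\sqrt r\,D\le\frac{2r}{K-r}\sqrt{\Theta_r(X_\eta)}\,D\le\frac r{K-r}\big(\Theta_r(X_\eta)+D^2\big)\le\frac r{K-r}(T+2D^2).\qquad\square$$

**Theorem 4.1.** *Assume (1.2) only for $X,Y\in\Omega_{K+d_m}$. Then every $Z^j$ lies in $\Omega_{k+d_m}$, and*

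$$\min_{0\le i\le j}f(Z^i)\le f_r^*+\Big(1-\frac\delta{3\kappa}\Big)^j\big(\Phi(X^0)-f_r^*\big)_+.$$

*Proof.* The rank bound is Lemma 3.1. Let $X^*$ solve (1.1), and use the notation of Lemma 4.1 with $X=X^j$ and $\eta=\delta/\kappa$. Note that $L\eta=\delta\alpha$ and $\nu r/(K-r)\le\delta\alpha$.

By (1.2), $\Phi(X^{j+1})$ is at most the value of (4.2) at $X^{j+1}$, and hence at most its value at $X_\eta\in\mathcal K$. Also by (1.2),

$$\langle\nabla f(X^j),X^*-X^j\rangle\le f_r^*-f(X^j)-\frac\alpha2D^2.$$

Together with Lemma 4.1, this gives

$$\Phi(X^{j+1})\le\Phi(X^j)-\eta\Big(f(X^j)-f_r^*+\frac{\mu-\delta\alpha}2T\Big)+\frac\eta2(-\alpha+\delta\alpha+\mu+2\delta\alpha)D^2.$$

The coefficient of $D^2$ is zero. Define

$$\Delta_j=\Phi(X^j)-f_r^*,\qquad E_j=f(X^j)-f_r^*+\frac{(1-5\delta)\alpha}2T.$$

The last inequality becomes

$$\Delta_{j+1}\le\Delta_j-\eta\Big(E_j+\frac{\delta\alpha}2T\Big). \tag{4.3}$$

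The proof of (3.1) uses (1.2) only at the pair $X,Z$. Since $\operatorname{rank}(Z^j)\le\operatorname{rank}(X^j)\le K+d_m$, it applies to $X^j,Z^j$ and gives $f(Z^j)-f_r^*\le E_j$. Furthermore, $\Delta_j=E_j+\delta\alpha T+\frac\nu2\Theta_K(X^j)$, and $\nu\Theta_K(X^j)\le\delta\alpha T$ by Lemma 2.1(iii). Thus

$$f(Z^j)-f_r^*\le E_j\le\Delta_j\le E_j+\frac32\delta\alpha T. \tag{4.4}$$

If $E_i\le0$ for some $i\le j$, then $f(Z^i)\le f_r^*$ and we are done. Otherwise (4.3) and (4.4) give $\Delta_{i+1}\le(1-\eta/3)\Delta_i$ for all $i<j$, and the claim follows from (4.4). $\square$

## 5 Optimality of the factor κ

In this section $m=0$ and $\kappa>1$ is a fixed rational number. Let $\mathcal Q_\kappa$ be the class of rational quadratics on $\mathcal S^n$, $n\ge1$, with $f(0)=0$ and all Hessian eigenvalues in $[1,\kappa]$.

We say that an algorithm *attains ratio $\gamma$ at rank $k$* if, for each fixed $\epsilon>0$, it runs in polynomial time on inputs $f\in\mathcal Q_\kappa$ and returns $Z\in\mathcal S^n$ of rank at most $k$ satisfying (1.3). We do not require $Z$ to lie in the box.

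### 5.1 NP-hardness

**Theorem 5.1.** *For every $\xi>0$ it is NP-hard, given $f\in\mathcal Q_\kappa$ and $r$, to distinguish between the following cases.*

*(a) Some diagonal $0/1$ matrix $P$ of rank $r$ has $f(P)\le-(1-\xi)\,r/2$.*

*(b) For every $k\ge r$, every $X\in\mathcal S^n$ of rank at most $k$ has $f(X)\ge-(1+\xi)\,k/(2\kappa)$.*

The objective will have curvature $1$ on a subspace and curvature $\kappa$ on its orthogonal complement. In case (a) the subspace nearly contains a projection of rank $r$. In case (b) it is nearly orthogonal to every projection of rank at least $r$.

We start from a consequence of the hardness of Smooth Label Cover. Call $u\in\mathbb R^q$ *$\beta$-flat* if $\|u\|_\infty\le\beta\|u\|_2$.

**Lemma 5.1.** *For every $\beta\in(0,1)$ there is an integer $q$ such that it is NP-hard, given a finite set $V$ and a rational subspace $\mathcal H\subseteq(\mathbb R^q)^V$, to distinguish between the following cases.*

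*(a) There is $w\in\mathcal H$ whose blocks $w_v$ are all standard basis vectors.*

*(b) Every $w\in\mathcal H$ satisfies $\displaystyle\sum_{v:\ w_v\text{ not }\beta\text{-flat}}\|w_v\|_2\le\beta\sqrt{|V|}\,\|w\|_2$.*

The proof, which follows the decoding argument of [9, 5], is in the Appendix.

The new ingredient is the next embedding. It sends basis vectors close to indicator vectors, while it spreads the mass of a flat vector over $J$ different scales. An indicator vector can correlate with only a bounded number of these scales.

**Lemma 5.2.** *Let $J,q$ be positive integers. There are an integer $R\geq 1$, a finite set $\Lambda$ and a rational linear map $\mathcal T:\mathbb R^q\to\mathbb R^\Lambda$ with the following properties.*

*(i) For each $i$ there is a $0/1$ vector $\chi_i$ with $JR$ ones such that $\|\chi_i-\mathcal Te_i\|_2^2\le R$.*

*(ii) For all $u$, $\ \|\mathcal Tu\|_2^2\ge\frac{15}{16}JR\|u\|_2^2$ and $\|\mathcal Tu\|_1\le\frac43\,4^JR\|u\|_2$.*

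*(iii) If $u$ is $4^{-J}$-flat and $S\subseteq\Lambda$, then $\sum_{z\in S}|(\mathcal Tu)(z)|\le5\sqrt{R|S|}\,\|u\|_2$.*

*Proof.* Let $N_j=16^j$ for $1\le j\le J$, and let $R=N_J^{q-1}$. Let $\Lambda_j$ consist of $R/N_j^{q-1}$ disjoint copies of $\{1,\dots,N_j\}^q$, so that $|\Lambda_j|=RN_j$. Let $\Lambda$ be the disjoint union of the $\Lambda_j$. For $z\in\Lambda_j$, put $\chi_i(z)=1$ if $z_i=1$ and $\chi_i(z)=0$ otherwise, and define

$$(\mathcal Tu)(z)=\sum_{i=1}^qu_i\Big(\chi_i(z)-\frac1{N_j}\Big).$$

The vector $\chi_i$ has $R$ ones in each $\Lambda_j$, and $\|\chi_i-\mathcal Te_i\|_2^2=\sum_jR/N_j\le R$. This is (i).

Let $y_j$ be the restriction of $\mathcal Tu$ to $\Lambda_j$. For uniform $z\in\Lambda_j$, the variables $\chi_i(z)-1/N_j$ are independent and centered. They have variance $(1-1/N_j)/N_j$ and fourth moment at most $1/N_j$. Hence

$$\|y_j\|_2^2=R(1-1/N_j)\|u\|_2^2,\qquad\|y_j\|_1\le\sqrt{|\Lambda_j|}\,\|y_j\|_2\le R\sqrt{N_j}\,\|u\|_2. \tag{5.1}$$

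Summing over $j$ gives (ii).

If $u$ is $4^{-J}$-flat, then $\|u\|_4^4\le\|u\|_2^4/N_j$ for every $j$. Therefore

$$\|y_j\|_4^4\le RN_j\Big(\frac{3\|u\|_2^4}{N_j^2}+\frac{\|u\|_4^4}{N_j}\Big)\le\frac{4R}{N_j}\|u\|_2^4.$$

Let $S\neq\emptyset$ and $s=|S|/R$. By (5.1) and Hölder's inequality,

$$\sum_{z\in S\cap\Lambda_j}|y_j(z)|\le\sqrt{R|S|}\,\|u\|_2\,\min\Big\{(N_j/s)^{1/2},\ \sqrt2\,(s/N_j)^{1/4}\Big\}.$$

Use the first bound when $N_j<s$ and the second when $N_j\ge s$. The two geometric series sum to at most $4/3+2\sqrt2<5$. $\square$

*Proof of Theorem 5.1.* Fix an integer $J\ge49\kappa/\xi$ and let $\beta=4^{-J}$. Take an instance $(V,\mathcal H)$ from Lemma 5.1 and the map $\mathcal T$ from Lemma 5.2. Set $n=|V||\Lambda|$ and $r=JR|V|$.

For $w\in\mathcal H$, let $G(w)$ be the diagonal matrix with diagonal $(\mathcal Tw_v)_{v\in V}$. Put $\mathcal W=G(\mathcal H)$ and

$$f(X)=\frac12\|X\|_F^2+\frac{\kappa-1}2\operatorname{dist}(X,\mathcal W)^2-\operatorname{tr}X. \tag{5.2}$$

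Then $f\in\mathcal Q_\kappa$. Since $q$, $R$ and $|\Lambda|$ are constants, $f$ is computed in polynomial time.

In case (a) of Lemma 5.1, let $w_v=e_{i(v)}$, and let $P$ be the diagonal matrix with diagonal $(\chi_{i(v)})_{v\in V}$. It has rank $r$, and $\operatorname{dist}(P,\mathcal W)^2\le R|V|=r/J$. Thus

$$f(P)\le-\frac r2\Big(1-\frac{\kappa-1}J\Big)\le-(1-\xi)\frac r2.$$

In case (b), let $k\ge r$, $w\in\mathcal H$ and $G=G(w)$. Let $S$ be a set of at most $k$ diagonal positions, and $S_v$ its part in block $v$. By Lemma 5.2(iii), the flat blocks contribute to $\sum_{z\in S}|G_{zz}|$ at most

$$5\sum_v\sqrt{R|S_v|}\,\|w_v\|_2\le5\sqrt{Rk}\,\|w\|_2.$$

By Lemmas 5.2(ii) and 5.1(b), the other blocks contribute at most

$$\tfrac43R\sqrt{|V|}\,\|w\|_2\le\tfrac43\sqrt{Rk}\,\|w\|_2.$$

Since $\|G\|_F^2\ge\frac{15}{16}JR\|w\|_2^2$, we conclude that

$$\sum_{z\in S}|G_{zz}|\le7\sqrt{k/J}\,\|G\|_F\qquad(G\in\mathcal W,\ |S|\le k). \tag{5.3}$$

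Now let $\operatorname{rank}(X)\le k$. Let $\Pi$ be the orthogonal projector onto the range of $X$, and let $G$ be the point of $\mathcal W$ nearest to $X$. The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to at most $k$. So (5.3) gives

$$\operatorname{tr}X=\langle\Pi,G\rangle+\langle\Pi,X-G\rangle\le7\sqrt{k/J}\,\|G\|_F+\sqrt k\,\|X-G\|_F.$$

Completing two squares, we obtain

$$f(X)=\frac12\|G\|_F^2+\frac\kappa2\|X-G\|_F^2-\operatorname{tr}X\ge-\frac{49k}{2J}-\frac k{2\kappa}\ge-(1+\xi)\frac k{2\kappa}.\qquad\square$$

**Corollary 5.1.** *Fix $1\le\theta<\kappa$ and $\gamma>\theta/\kappa$, and let $r$ be part of the input. Unless $\mathrm P=\mathrm{NP}$, no algorithm attains ratio $\gamma$ at rank $\lfloor\theta r\rfloor$. In particular, the value $f_r^*+\epsilon$ cannot be reached at that rank in polynomial time for every fixed $\epsilon>0$.*

*Proof.* Run such an algorithm on the instances of Theorem 5.1. In case (a) its output satisfies $-f(Z)\ge\gamma(1-\xi)r/2-\epsilon$. In case (b) it satisfies $-f(Z)\le(1+\xi)\theta r/(2\kappa)$. For small constants $\xi$ and $\epsilon$, the first bound exceeds the second for all $r\ge1$. $\square$

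**Remark 5.1.** (i) Taking $\theta=1$ shows that $1/\kappa$ is the best polynomial-time ratio for (1.1) itself, unless $\mathrm P=\mathrm{NP}$. No choice of penalty function or penalty parameters can improve it.

(ii) The matrix $P$ is diagonal, so the proof also applies to the restriction of (5.2) to diagonal matrices. Identifying these with vectors, the restriction is, up to a constant, the least squares function

$$\tfrac12\|x-\mathbf 1\|_2^2+\tfrac{\kappa-1}2\operatorname{dist}(x,\mathcal W)^2,$$

and rank becomes sparsity. Its design matrix is rational when $\kappa-1$ is a perfect square, and all its restricted condition numbers are at most $\kappa$. Any overhead $O(\kappa^{1-c})$ is smaller than $\kappa$ for large $\kappa$. Thus the conjecture of [3] follows from $\mathrm P\ne\mathrm{NP}$, or from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ for randomized algorithms.

### 5.2 Fixed rank

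Sparse problems with fixed $r$ can be solved by enumerating supports. For matrices the threshold persists for every fixed $r$, including $r=1$. We use the Exponential Time Hypothesis (ETH) in its standard equivalent form: 3-SAT with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$.

We need the following result of Harrow and Montanaro [10], which builds on [1].

*For every $\xi>0$, a 3-SAT formula with $\ell$ clauses can be transformed in time $2^{\sqrt\ell\,\operatorname{polylog}\ell}$ into a rational symmetric operator $M$ on $\mathbb R^d\otimes\mathbb R^d$, with $0\preceq M\preceq I$, such that $\max_{\|u\|_2=1}\langle u\otimes u,M(u\otimes u)\rangle$ is at least $1-\xi$ if the formula is satisfiable and at most $\xi$ otherwise.*

Here $M$ is a rational approximation of the real part of the acceptance operator of their two-prover protocol with amplified soundness. The real symmetric form of the statement holds because both honest provers send the same real vector, namely a tensor power of a normalized $\pm1$ vector.

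**Theorem 5.2.** *Assume ETH. Fix integers $r,k$ with $1\le r\le k<\kappa r$, and fix $\gamma>k/(\kappa r)$. Then no algorithm attains ratio $\gamma$ at rank $k$. Consequently, $\lceil\kappa r\rceil$ is the smallest rank at which ratio $1$ can be attained.*

*Proof.* Take $M$ as above with $\xi<1/k$. Let $n=rd$ and divide $X\in\mathcal S^n$ into $d\times d$ blocks $X_{ab}$, regarded as elements of $\mathbb R^d\otimes\mathbb R^d$. Set

$$Q(X)=\sum_{a=1}^r\langle X_{aa},MX_{aa}\rangle,\qquad f(X)=\frac\kappa2\|X\|_F^2-\frac{\kappa-1}2Q(X)-\operatorname{tr}X.$$

Since $0\le Q(X)\le\|X\|_F^2$, we have $f\in\mathcal Q_\kappa$.

If the formula is satisfiable, a maximizing $u$ gives $I_r\otimes uu^T\in\Omega_r$, and hence

$$f_r^*\le-\frac r2\big(1-(\kappa-1)\xi\big).$$

Otherwise $Q(xx^T)\le\xi\sum_a\|x_a\|_2^4\le\xi$ for every unit vector $x\in\mathbb R^n$. Since $\sqrt Q$ is a seminorm, every $X$ of rank at most $k$ satisfies

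$$Q(X)\le\xi\Big(\sum_i|\lambda_i(X)|\Big)^2\le\xi k\|X\|_F^2.$$

Therefore

$$f(X)\ge\frac\kappa2(1-\xi k)\|X\|_F^2-\sqrt k\,\|X\|_F\ge-\frac k{2\kappa(1-\xi k)}.$$

For small constants $\xi$ and $\epsilon$, an algorithm attaining ratio $\gamma$ separates the two cases. It would decide the formula in time $2^{o(\ell)}$, contrary to ETH. The last assertion follows by combining this with Theorem 3.2. $\square$

## A Appendix

**Proof of Lemma 5.1.** A Label Cover instance consists of a regular graph $(V,E)$, a label set $\{1,\dots,q\}$, and maps $\pi_{eu},\pi_{ev}$ from the label set to a finite set for each edge $e=uv$. A labeling satisfies $e$ if the labels of $u$ and $v$ have the same image under these maps. We use the following theorem of [9], in the form stated in [5, Section 2].

*For every $\zeta>0$ there is an integer $b$, and for every $\sigma>0$ there is then an integer $q$, such that it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every labeling satisfies fewer than $\zeta|E|$ edges. This holds for instances with the following properties.*

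- *(P1) For each vertex $v$ and labels $i\ne i'$, at most a fraction $\sigma$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
- *(P2) Every fiber of every $\pi_{ev}$ has at most $b$ elements.*
- *(P3) Every set of $c|V|$ vertices induces at least $c^2|E|/2$ edges.*

Choose

$$N\ge9/\beta^2,\qquad\zeta=\frac1{64N^{10}},\qquad\sigma=\frac1{4N^2(16b^2N^4)^2}.$$

Let $\mathcal H$ consist of the vectors $w$ such that

$$\sum_{i\in\pi_{eu}^{-1}(j)}w_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}w_v(i)\qquad\text{for all }e=uv\text{ and all }j. \tag{A.1}$$

A labeling that satisfies every edge gives case (a).

Suppose now that every labeling satisfies fewer than $\zeta|E|$ edges. Let $w\in\mathcal H$ be nonzero, scaled so that $\|w\|_2^2=|V|$, and put

$$V_0=\{v:\ \|w_v\|_2\le N,\ \|w_v\|_\infty\ge1/N\}.$$

We claim that $|V_0|\le|V|/N$. Suppose not. For $v\in V_0$ let

$$A_v=\Big\{i:|w_v(i)|\ge\frac1{2N}\Big\},\qquad B_v=\Big\{i:|w_v(i)|\ge\frac1{4bN}\Big\}.$$

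Then $1\le|A_v|\le4N^4$ and $|B_v|\le16b^2N^4$.

Call an edge $e=uv$ inside $V_0$ *good* if $\pi_{eu}$ is injective on $B_u$ and $\pi_{ev}$ is injective on $B_v$. By (P3), there are at least $|E|/(2N^2)$ edges inside $V_0$. By (P1), at most $\sigma(16b^2N^4)^2|E|$ of them fail to be good. So at least $|E|/(4N^2)$ edges are good.

Take a good edge $e=uv$, a label $i$ with $|w_u(i)|\ge1/N$, and $j=\pi_{eu}(i)$. The other labels in this fiber lie outside $B_u$. By (P2), the left side of (A.1) therefore has absolute value at least $3/(4N)$. On the right side, the labels outside $B_v$ contribute at most $1/(4N)$ in absolute value, and at most one label lies in $B_v$. Hence some $i'\in A_v$ has $\pi_{ev}(i')=j$.

Now give each $v\in V_0$ an independent uniform label from $A_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $1/(16N^8)$. The expected number of satisfied edges is at least $\zeta|E|$, a contradiction. This proves the claim.

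A block $w_v$ that is not $\beta$-flat is of one of three kinds.

- It has $\|w_v\|_2>N$. The norms of these blocks sum to at most $|V|/N$.
- It has $\|w_v\|_\infty<1/N$, and hence $\|w_v\|_2<1/(\beta N)$. These norms sum to at most $|V|/(\beta N)$.
- It has $v\in V_0$. By the claim and the Cauchy–Schwarz inequality, these norms sum to at most $|V|/\sqrt N$.

The total is at most $\beta|V|=\beta\sqrt{|V|}\,\|w\|_2$, which is case (b). $\square$

## References

[1] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, and P. Shor. The power of unentanglement. *Theory Comput.*, 5:1–42, 2009.

[2] A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. In *Proceedings of NIPS*, 2012.

[3] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.*, 22, 2021.

[4] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In *Proceedings of ICML*, 2022.

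[5] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.*, 13(15), 2017.

[6] M. Carlsson. On convex envelopes and regularization of non-convex functionals without moving global minima. *J. Optim. Theory Appl.*, 183:66–84, 2019.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] C. Grussler, A. Rantzer, and P. Giselsson. Low-rank optimization with convex constraints. *IEEE Trans. Automat. Control*, 63:4000–4007, 2018.

[9] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 12(1), 2016.

[10] A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *J. ACM*, 60(1), 2013.

[11] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *Proceedings of NIPS*, 2014.

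[12] R. Khanna, E. R. Elenberg, A. G. Dimakis, J. Ghosh, and S. Negahban. On approximation guarantees for greedy low rank optimization. In *Proceedings of ICML*, 2017.

[13] V. Larsson and C. Olsson. Convex low rank approximation. *Int. J. Comput. Vis.*, 120:194–214, 2016.

[14] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. Preprint, 2026.

[15] H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inf. Inference*, 9:899–933, 2020.

[16] T. Liu, Z. Lu, X. Chen, and Y.-H. Dai. An exact penalty method for semidefinite-box constrained low-rank matrix optimization problems. *IMA J. Numer. Anal.*, 40:563–586, 2020.

[17] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23:339–358, 1998.

[18] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. In *Proceedings of NeurIPS*, 2019.

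[19] H. Wang, S. Sievert, S. Liu, Z. Charles, D. Papailiopoulos, and S. Wright. ATOMO: Communication-efficient learning via atomic sparsification. In *Proceedings of NeurIPS*, 2018.
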